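\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Prob}{\mathrm{P}}

\begin{document}
\title{Priority Retrial Queues with Arbitrary Service Times:\\ A Gap in the Exponents and the Limits of Tail Equivalence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the distribution $p_\nu(n)$ of the orbit size in the $M/G/1$ priority retrial queue with retrial rate $\nu$ and one service time distribution for both classes. We compare it with its counterpart $p_\infty(n)$ without retrials. Known asymptotics require regularity of the service times, and we determine how far this requirement can be removed. If priority customers arrive at a positive rate, one asymptotic formula for $p_\nu(n)/p_\infty(n)$ holds for every service time distribution. In particular, the ratio tends to $1$ for \emph{every} heavy-tailed distribution. Without priority customers this is false: for heavy tails the ratio is $n^{o(1)}$, and we construct examples in which it infinitely often exceeds any prescribed sequence of that order. For light tails and a positive priority rate we prove a gap: $p_\nu(n)$ is either $O(n^{-3/2}R^{-n})$ or at least a constant times $n^{-1/2}R^{-n}$, where $R^{-1}$ is the decay rate. Every exponent outside the gap is attained. Finally, in the border regime the ratio is bounded if and only if an $x\log x$ condition holds.
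\end{abstract}

\section{Introduction}

In a retrial queue, a blocked customer leaves for an orbit and comes back later. The server can therefore be idle while customers are waiting, and it is natural to ask how much this inflates the probability of a large backlog.

The question becomes richer when some customers may wait in line and so obtain priority over the orbit. The probability generating function (PGF) of the orbit size in this model was found in \cite{CP,CC}. Walraevens, Claeys and Phung-Duc \cite{WCP} inverted it asymptotically by singularity analysis. If the service time transform diverges at its singularity, they find three regimes of the form $Cn^\beta R^{-n}$: a priority regime with $\beta=-3/2$, a border regime with $\beta=-1/2$, and a retrial regime in which $\beta>0$ depends on the retrial rate. They also treat transforms with a finite algebraic singularity, but leave aside the cases where this singularity coincides with another one. Their method needs analytic continuation and a singular expansion of the transform.

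For the single-class retrial queue, light-tailed asymptotics are given in \cite{KKK}. For heavy tails, Shang, Liu and Li \cite{SLL} proved that the queue lengths with and without retrials are tail equivalent, provided the latter is subexponential. This was extended to batch and Markovian arrivals in \cite{Yam,Mas}, and refined under regular variation in \cite{LMZ}. For infinitely divisible laws in general, long tails are known to be less well behaved than subexponential ones \cite{SW}.

For priority queues without retrials, the three light-tailed regimes go back to \cite{AW}. The closely related busy period asymptotics of \cite{DS} rest on a subexponentiality assumption. For priority queues with retrials, the strongest heavy-tailed results that we know are those of Liu and Zhao \cite{LZ1,LZ2}, which assume regular variation.

All these results restrict the service time distribution. We have found no work that decides whether such restrictions are needed, or which exponents $\beta$ are possible.

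In this paper, we answer both questions for the model of \cite{WCP}, in which the two classes share one service time distribution. Section~\ref{model} describes the model and Section~\ref{approach} the method. Section~\ref{light} treats arbitrary light-tailed service times with a positive rate of priority arrivals. There we find the asymptotic effect of retrials (Theorem~\ref{t:light}) and prove that the possible exponents form exactly the set $(-\infty,-3/2]\cup[-1/2,\infty)$ (Theorem~\ref{t:gap}). We also decide when retrials have a bounded effect in the border regime (Theorem~\ref{t:border}). Section~\ref{heavy} contains the main contrast. With any positive rate of priority arrivals, the distributions with and without retrials are asymptotically equivalent for all heavy-tailed service times (Theorem~\ref{t:heavy}). Without priority arrivals the equivalence fails, even for long-tailed queue lengths, and we find the sharp bound on its failure (Theorem~\ref{t:counter}).

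\section{Model and Preliminary Results}\label{model}

Customers of types I and II arrive at a single server in independent Poisson streams with rates $\lambda_1\ge0$ and $\lambda_2>0$. An arrival that finds the server free is served at once. A blocked type-I customer joins a queue, whose head enters service at each service completion. A blocked type-II customer joins the orbit and retries at rate $\nu$ until it finds the server free. Service times are independent copies of a random variable $B>0$. We put
\[
\lambda=\lambda_1+\lambda_2,\quad a=\lambda_1/\lambda,\quad \rho=\lambda\E B<1,\quad M(s)=\E e^{sB}.
\]
We call $B$ \emph{heavy-tailed} if $M(s)=\infty$ for all $s>0$, and \emph{light-tailed} otherwise.

The number $\xi$ of arrivals in a service time has PGF $A(x)=M(\lambda(x-1))$, and $\Prob(\xi=k)>0$ for all $k$. Consider the tree in which a type-I node has $\xi$ children, each independently of type I with probability $a$, and a type-II node has no children. Let $H$ be the number of type-II nodes when the root has type I, and $Y$ this number when the root has a random type. Thus $H$ counts the type-II arrivals in a type-I busy period. The PGFs $h$ of $H$ and $y$ of $Y$ satisfy
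\begin{equation}\label{hy}
h(z)=A(y(z)),\qquad y(z)=(1-a)z+aA(y(z)).
\end{equation}
By monotone iteration from $0$, $y(z)$ is the smallest solution in $[0,\infty]$ for every $z\ge0$.

Let $p_\nu(n)$ be the stationary probability of $n$ customers in orbit, and $q(n)$ the probability that in addition the server is free. By \cite{CP,CC}, see \cite[(1), (3)]{WCP}, their generating functions are
\begin{equation}\label{PQ}
Q(z)=(1-\rho)\exp\Big(\frac\lambda\nu\int_1^z f(x)\,dx\Big),\qquad
P_\nu(z)=Q(z)\Big(1+\frac{\lambda}{\lambda_2}f(z)\Big),
\end{equation}
where $f(z)=(1-h(z))/(h(z)-z)$. Setting $\nu=\infty$ gives the distribution $p_\infty(n)$ of the number of waiting type-II customers in the ordinary non-preemptive priority queue. Elsewhere $\nu$ is finite. Subscripts on a power series denote its coefficients, $*$ denotes convolution, and $C$ denotes positive constants that may change from line to line.

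As in \cite{AW,LZ1}, we view $f$ as a geometric sum. Put $T_k=\Prob(H>k)$. Then
\[
T(z)=\frac{1-h(z)}{1-z},\qquad 1+f(z)=\frac1{1-T(z)},\qquad \tau:=T(1)=\frac{(1-a)\rho}{1-a\rho}<1 .
\]
Let $t_k=T_k/h_0$ for $k\ge1$, so that $\sum_{k\ge1}t_k<1$, and define the renewal sequence $v_n$ by
\[
V(z)=\Big(1-\sum_{k\ge1}t_kz^k\Big)^{-1}=h_0(1+f(z)).
\]
Then $f_n=v_n/h_0$ for $n\ge1$ and $f_0\le v_0/h_0$. Moreover,
\begin{equation}\label{super}
v_{j+k}\ge v_jv_k,\qquad v_n\ge T_n>0 .
\end{equation}
Let $R$ and $R_h$ be the radii of convergence of $f$ and $h$.

Now let $B$ be light-tailed and $\lambda_1>0$. The equation $M(\gamma)=1+\gamma/\lambda$ has at most one positive root. We speak of the \emph{retrial regime} if this root exists and $\lambda_1M'(\gamma)<1$, of the \emph{border regime} if it exists and $\lambda_1M'(\gamma)=1$, and of the \emph{priority regime} otherwise. In the retrial regime we put
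\[
\theta=\frac{\gamma\,(1-\lambda_1M'(\gamma))}{\nu\,(\lambda M'(\gamma)-1)}>0 .
\]
In the other two regimes, and for heavy-tailed $B$, we put $\theta=0$.

\begin{lemma}\label{l:R}
If $B$ is heavy-tailed, then $R=1$. If $B$ is light-tailed and $\lambda_1>0$, then $1<R\le R_h<\infty$, $y(R_h)<\infty$, and
\begin{enumerate}
\item in the priority regime, $R=R_h$ and $T(R)<1$;
\item in the border regime, $R=R_h=1+\gamma/\lambda$, $y(R)=R$, $T(R)=1$ and $h'(R)=\infty$;
\item in the retrial regime, $R=1+\gamma/\lambda$, $T(R)=1$ and $h'(R)<\infty$.
\end{enumerate}
In the last two cases, $(\lambda/\nu)(R-z)f(z)\to\theta$ as $z\uparrow R$.
\end{lemma}

\begin{proof}
The number of type-II children of the root has PGF $A(a+(1-a)z)$ and is at most $H$. This proves the first claim.

Let $B$ be light-tailed. For $x$ slightly above $1$, the point $z=(x-aA(x))/(1-a)$ exceeds $1$ and $y(z)\le x$. Hence $R_h>1$. The inequalities $y\ge a\Prob(\xi=2)y^2$ and $y\ge(1-a)z$ bound all finite values of $y$ and the corresponding $z$.

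For $z>1$, $T(z)=1$ is equivalent to $y(z)=z$. By strict convexity, $z$ is the smallest fixed point of $x\mapsto(1-a)z+aA(x)$ exactly when $A(z)=z$ and $aA'(z)\le1$. With $z=1+\gamma/\lambda$, this reads $M(\gamma)=1+\gamma/\lambda$ and $\lambda_1M'(\gamma)\le1$. If there is no such $z$, then $T(R_h)<1$ by continuity. The remaining claims follow from
\[
h'(z)=\frac{(1-a)A'(y(z))}{1-aA'(y(z))},\qquad \lim_{z\uparrow R}(R-z)f(z)=\frac{R-1}{h'(R)-1},
\]
where the second formula applies when $h(R)=R$.
\end{proof}

\section{Problem Statement and Approach}\label{approach}

Our object of study is the \emph{retrial factor} $\Lambda(n)=p_\nu(n)/p_\infty(n)$. Theorems~\ref{t:light} and~\ref{t:heavy} together show that, whenever $\lambda_1>0$,
\begin{equation}\label{main}
\Lambda(n)\sim\frac{Q\big(R(1-1/n)\big)}{(1-\rho)\,\Gamma(1+\theta)}
\end{equation}
with no assumption on $B$ other than $\rho<1$. Theorem~\ref{t:counter} shows that the condition $\lambda_1>0$ cannot be dropped.

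Since $f$ need not extend beyond its disc of convergence, we work directly with coefficients. From \eqref{PQ},
\begin{equation}\label{rec}
nq(n)=\frac\lambda\nu\,(q*f)_{n-1},\qquad p_\infty(n)=(1-\rho)\frac{\lambda}{\lambda_2}f_n\qquad(n\ge1).
\end{equation}
By \eqref{super}, $f_{k+1}\ge v_1f_k$ for all $k\ge0$, so $q(n)=O((q*f)_n/n)$. Therefore
\begin{equation}\label{Lam}
\Lambda(n)\sim\frac{(q*f)_n}{(1-\rho)f_n}\ \ge\ \frac{q(0)}{1-\rho}.
\end{equation}

The number $v_n$ is the total weight of the compositions $n=k_1+\dots+k_N$, where a composition has weight $t_{k_1}\cdots t_{k_N}$. Choose a composition of $n$ with probability proportional to its weight. Then $\pi_{k,n}=v_kv_{n-k}/v_n$ is the probability that $k$ is a partial sum, and $m_n=\sum_{k=1}^n\pi_{k,n}$ is the mean number of parts.

Subexponentiality of $v_n$ would make $m_n$ bounded. The next lemma shows that much less is enough, because of the factor $n$ in \eqref{rec}.

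\begin{lemma}\label{l:transfer}
(a) If $v_{n+1}/v_n\to1/R$ and $m_n=O(n^{3/4})$, then $Q(R)<\infty$ and $\Lambda(n)\to Q(R)/(1-\rho)$.

(b) If $m_n=o(n)$, then $\Lambda(n)=O(n^\varepsilon)$ for every $\varepsilon>0$.
\end{lemma}

\begin{proof}
Given that the last partial sum not exceeding $\ell$ equals $j$, the preceding parts form a random composition of $j$. Hence $\sum_{k=1}^{\min(\ell,n)}\pi_{k,n}\le\max_{j\le\ell}m_j$. Summing over dyadic blocks gives, for $0\le\varepsilon<1$,
\begin{equation}\label{dyadic}
\sum_{K<k\le n}k^{\varepsilon-1}\pi_{k,n}\le\sum_{i:\,K/2<2^i\le n}2^{i(\varepsilon-1)}\max_{j\le2^{i+1}}m_j .
\end{equation}
Put $g_n=nq(n)/v_n$. By \eqref{rec} and $v_{n+1}\ge v_1v_n$,
\begin{equation}\label{g}
g_{n+1}\le C\,\frac{(q*v)_n}{v_n}=C\Big(q(0)+\sum_{k=1}^n g_k\frac{\pi_{k,n}}k\Big).
\end{equation}

(a) By \eqref{dyadic}, $\sup_n\sum_{K<k\le n}\pi_{k,n}/k\to0$ as $K\to\infty$. Fixing a large $K$ in \eqref{g} gives $g_{n+1}\le C_K+\frac12\max_{k\le n}g_k$. So $g_n$ and $(q*v)_n/v_n$ are bounded. It follows that the terms $q(k)f_{n-k}/f_n$ with $k>K$ have a sum that tends to $0$ as $K\to\infty$, uniformly in $n$. For fixed $k$, the term tends to $q(k)R^k$. Now use \eqref{Lam}.

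(b) Let $0<\varepsilon<1$. By \eqref{dyadic}, $\sum_{k=1}^nk^{\varepsilon-1}\pi_{k,n}=o(n^\varepsilon)$. Thus \eqref{g} gives $g_{n+1}\le C+o(n^\varepsilon)\max_{k\le n}g_kk^{-\varepsilon}$, and $g_n=O(n^\varepsilon)$ by induction. The right side of \eqref{g} is then $O(n^\varepsilon)$, and so is $\Lambda(n)$.
\end{proof}

For light tails we also use three known facts. A positive summable sequence $b_n$, with generating function $b(z)$, is called \emph{subexponential} if $b_{n+1}/b_n\to1$ and $(b*b)_n\sim2b(1)b_n$.
\begin{itemize}
\item[(F1)] Regularly varying summable sequences are subexponential, and the class is closed under asymptotic proportionality. If $b_n$ is subexponential and $F$ is a non-constant power series with non-negative coefficients and radius of convergence larger than $b(1)$, then $[z^n]F(b(z))\sim F'(b(1))b_n$ \cite{CNW,FKZ}.
\item[(F2)] If $Z(z)=z\Phi(Z(z))$, where $\Phi$ has positive coefficients and $Z$ has radius of convergence $1$, then $(Z_n)_{n\ge1}$ is subexponential. This is due to Stufler \cite[Lemma 3.3 and the remark after it]{Stu}, building on \cite{Jan}.
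\item[(F3)] If $b_n\ge0$ and $b(1-1/x)$ is regularly varying in $x$ with index $\kappa\ge0$, then $\sum_{k\le n}b_k\sim b(1-1/n)/\Gamma(1+\kappa)$. If moreover $b_n$ is monotone and $\kappa>0$, then $nb_n\sim b(1-1/n)/\Gamma(\kappa)$. This is Karamata's Tauberian theorem \cite[Section 1.7]{BGT}.
\end{itemize}

\section{Light-Tailed Service Times}\label{light}

Throughout this section, $B$ is light-tailed and $\lambda_1>0$.

\subsection{Asymptotic Inversion of $f(z)$}

We first express $h$ through a random walk. Put $y_0=y(0)$, $\Delta=y(R_h)-y_0$ and
\[
Z(z)=\frac{y(R_hz)-y_0}{\Delta},\quad G(x)=\frac{a\,[A(y_0+\Delta x)-A(y_0)]}{\Delta x},\quad \Phi(x)=\frac{1-G(1)}{1-G(x)}.
\]
Equation \eqref{hy} becomes $\Delta Z(1-G(Z))=(1-a)R_hz$. Taking $z=1$ shows that $G(1)<1$. Hence $\Phi$ is a PGF with positive coefficients, and $Z=z\Phi(Z)$.

Let $\zeta$ have PGF $\Phi$, and let $S_n$ be a random walk with steps distributed as $\zeta-1$. Lagrange inversion gives
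\begin{equation}\label{lagr}
[z^n]Z(z)^k=\frac kn\,\Prob(S_n=-k).
\end{equation}
Since $G(1)+G'(1)=aA'(y(R_h))\le1$, we have $\E S_1\le0$, with equality exactly when $aA'(y(R_h))=1$. In particular, $\E S_1=0$ in the border regime.

\begin{lemma}\label{l:prio}
In the priority regime, $f_nR^n\sim C\,\Prob(S_n=-1)/n$, $v_{n+1}/v_n\to1/R$, and $m_n$ is bounded.
\end{lemma}

\begin{proof}
For $n\ge2$ we have $h_nR^n=(\Delta/a)Z_n$, and $Z_n$ is subexponential by (F2). Since $R>1$, dominated convergence gives
\[
T_nR^n=\sum_{j\ge1}h_{n+j}R^{n}\sim\frac{\Delta Z_n}{a(R-1)} .
\]
As $T(R)<1$, we may apply (F1) to $T(Rz)$ with $F(x)=(1-x)^{-1}$ and $F(x)=(1-x)^{-2}$. So $v_nR^n$ and $(v*v)_nR^n$ are both asymptotically proportional to $Z_n$. The lemma follows from \eqref{lagr} and $m_n=(v*v)_n/v_n-1$.
\end{proof}

\begin{lemma}\label{l:border}
In the border regime, let $w_0=1$ and $w_n=\E|S_n|/(2n)$ for $n\ge1$. Then $W(z)=1/(1-Z(z))$ has coefficients $w_n$, $w_n$ decreases to $0$, $nw_n$ is non-decreasing, and
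\begin{equation}\label{wb}
w_n\ge Cn^{-1/2},\qquad \sum_{k\le n}w_k=O(nw_n),\qquad f_nR^n\sim\frac{a(R-1)}{\Delta}\,w_n .
\end{equation}
\end{lemma}

\begin{proof}
Summing \eqref{lagr} over $k$ and using $\E S_n=0$ identifies the coefficients of $W$. The monotonicity claims hold because $S_n$ is a martingale and $S_n/n$ is a reverse martingale with limit $0$; also $w_1=\Prob(S_1=-1)\le1$.

The Marcinkiewicz--Zygmund inequality, applied to $j$ blocks of length $k$, gives $\E|S_{jk}|\ge C\sqrt j\,\E|S_k|$. Taking $j=\lfloor n/k\rfloor$ yields $w_k\le C\sqrt{n/k}\,w_n$ for $1\le k\le n$. This proves the first two claims in \eqref{wb}.

Put $d_k=w_{k-1}-w_k\ge0$. Then $\sum_k d_k=1$, and $d_k\le w_{k-1}/k=o(1/k)$ for $k\ge2$. Using $h(z)-z=(y(z)-z)/a$ and $y(R)=R$, we find
\[
\Psi(z):=(1-T(Rz))W(z)=\frac{\Delta-R(1-z)W(z)}{a(Rz-1)}=\frac{\Delta-R+R\sum_{k\ge1}d_kz^k}{a(Rz-1)}.
\]
The left side is analytic for $|z|<1$, so the numerator vanishes at $1/R$. Division gives $\Psi_n=a^{-1}\sum_{k>n}d_kR^{n+1-k}$. Thus $\Psi_n$ is summable and $n\Psi_n\to0$.

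We have $\Psi(1)=\Delta/(a(R-1))>0$. At all other points of the closed unit disc, $|T(Rz)|<1$, and so $\Psi(z)\ne0$. By Wiener's lemma, $1/\Psi$ has absolutely summable coefficients $e_n$. The identity $(1/\Psi)'=-\Psi'/\Psi^2$ expresses $ne_n$ as the convolution of a null sequence with an absolutely summable one. Hence $e_n=o(1/n)$.

Finally, $f_nR^n=(e*w)_n$ for $n\ge1$. For $k\le n/2$, the ratio $w_{n-k}/w_n$ lies between $1$ and $n/(n-k)$, so these terms contribute $(1+o(1))w_n/\Psi(1)$. The other terms contribute $o(1/n)\sum_{j\le n}w_j=o(w_n)$.
\end{proof}

\subsection{Asymptotics of the Retrial Factor}

\begin{theorem}\label{t:light}
If $\lambda_1>0$, then \eqref{main} holds for every light-tailed $B$. In particular, $\Lambda(n)=n^{\theta+o(1)}$. In the priority regime, $\Lambda(n)\to Q(R)/(1-\rho)<\infty$.
\end{theorem}

\begin{proof}
The priority regime follows from Lemmas~\ref{l:transfer}(a) and~\ref{l:prio}.

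For the other regimes, put $\tilde f_n=f_nR^n$, $\tilde q_n=q(n)R^n$ and $\Sigma_n=\sum_{k\le n}\tilde q_k$. By Lemma~\ref{l:R}, $Q(R(1-1/x))$ is regularly varying with index $\theta$. So (F3) gives $\Sigma_n\sim Q(R(1-1/n))/\Gamma(1+\theta)$, and in particular $\Sigma_{n-1}\sim\Sigma_n$. By \eqref{Lam}, it remains to show that
\begin{equation}\label{goal}
(\tilde q*\tilde f)_n\sim\Sigma_n\tilde f_n .
\end{equation}

In the retrial regime, $t_kR^k$ is an aperiodic probability distribution with finite mean. By the renewal theorem, $\tilde f_n$ has a positive finite limit. Together with $\Sigma_{n-1}\sim\Sigma_n$, this gives \eqref{goal}.

In the border regime $\tilde f_n\to0$, so $(\tilde q*\tilde f)_n=o(\Sigma_n)$. By \eqref{rec}, $\tilde q_n=o(\Sigma_n/n)$. Fix $\varepsilon\in(0,1)$. By Lemma~\ref{l:border},
\[
\sum_{\varepsilon n<k\le n}\tilde q_k\tilde f_{n-k}=o(\Sigma_n/n)\sum_{j\le n}\tilde f_j=o(\Sigma_n\tilde f_n).
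\]
For $k\le\varepsilon n$, the ratio $\tilde f_{n-k}/\tilde f_n$ lies between $1-o(1)$ and $(1+o(1))/(1-\varepsilon)$. Also $\Sigma_{\lfloor\varepsilon n\rfloor}\sim\Sigma_n$, by slow variation. Letting $\varepsilon\to0$ proves \eqref{goal}.
\end{proof}

The argument for the retrial regime applies unchanged to $\lambda_1=0$, provided $\gamma$ exists and $M'(\gamma)<\infty$. We use this in Section~\ref{without}; compare \cite{KKK} and \cite[Section 4.4]{WCP}.

\subsection{A Gap in the Exponents}

\begin{theorem}\label{t:gap}
Let $\lambda_1>0$ and let $B$ be light-tailed. For all $n\ge1$,
\begin{align*}
p_\nu(n)&\le Cn^{-3/2}R^{-n}&&\text{in the priority regime},\\
p_\nu(n)&\ge Cn^{-1/2}R^{-n}&&\text{in the border and retrial regimes}.
\end{align*}
A queue of this kind with $p_\nu(n)\sim Cn^\beta R^{-n}$ exists if and only if $\beta\notin(-3/2,-1/2)$.
\end{theorem}

\begin{proof}
Every non-degenerate random walk satisfies $\sup_k\Prob(S_n=k)=O(n^{-1/2})$, by the Kolmogorov--Rogozin inequality. With \eqref{rec}, Lemma~\ref{l:prio} and Theorem~\ref{t:light}, this gives the upper bound.

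In the other regimes, $\Lambda(n)$ is bounded away from $0$ by \eqref{Lam}. Moreover $f_nR^n\ge Cn^{-1/2}$, by \eqref{wb} in the border regime and by the renewal theorem in the retrial regime. This gives the lower bound and excludes the exponents in the gap. The Appendix gives an example for every other exponent.
\end{proof}

\subsection{The Border Regime}

For the service times treated in \cite{WCP}, retrials change only the constant in the border regime. The next theorem gives the exact range of that conclusion. It also shows that the bound $\Lambda(n)=n^{o(1)}$ of Theorem~\ref{t:light} is best possible there.

\begin{theorem}\label{t:border}
(a) In the border regime, $\Lambda(n)$ has a finite limit if $\E[Be^{\gamma B}\log^+B]<\infty$, and $\Lambda(n)\to\infty$ otherwise.

(b) For every positive sequence $\varepsilon_n\to0$, there are $B,\lambda_1,\lambda_2$ in the border regime such that, for each $\nu$, $\Lambda(n)\ge n^{\varepsilon_n}$ for all large $n$.
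\end{theorem}

\begin{proof}
Substituting $s=R-y(x)$ and using \eqref{hy} gives, for $1<z<R$,
\begin{equation}\label{subst}
\int_1^zf(x)\,dx=\int_{R-y(z)}^{R-1}F(s)\,\delta(s)\,\frac{ds}s,
\end{equation}
where
\[
F(s)=\frac{s\,(A(R-s)-1)}{R-s-A(R-s)},\qquad
\delta(s)=1-aA'(R-s)=\lambda_1\E\big[Be^{\gamma B}(1-e^{-\lambda sB})\big].
\]
The function $F$ is continuous and positive on $(0,R-1)$. Its limits at the end points are $a(R-1)/(1-a)$ and $\rho(R-1)/(1-\rho)$. So it lies between two positive constants.

(a) By \eqref{subst}, $Q(R)<\infty$ exactly when $\delta(s)/s$ is integrable at $0$. By Tonelli's theorem, this is the stated moment condition. Now apply Theorem~\ref{t:light}.

(b) We may assume $\varepsilon_n\ge1/\log n$ for $n\ge2$. Choose a probability density $\psi$ on $[1,\infty)$ with $\varepsilon_n^{-1}\int_n^\infty\psi\to\infty$. Let $B$ have density proportional to $e^{-t}\psi(t)/t$, and set
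\begin{equation}\label{star}
\lambda_1^*=\frac1{M'(1)},\qquad\lambda^*=\frac1{M(1)-1}.
\end{equation}
By strict convexity, $\E B<M(1)-1<M'(1)$. Hence $\lambda_1=\lambda_1^*$ and $\lambda=\lambda^*$ define a stable queue in the border regime, with $\gamma=1$.

For $z=R(1-1/n)$, \eqref{wb} gives $R-y(z)=\Delta/W(1-1/n)=O(n^{-1/2})$. For large $n$, we may therefore bound \eqref{subst} from below by the integral over $n^{-1/3}\le s\le n^{-1/4}$. Since $\delta$ is increasing,
\[
\log\Lambda(n)+o(1)\ge C\,\delta(1/n)\log n\ge C\log n\int_n^\infty\psi(t)\,dt .
\]
This proves (b).
\end{proof}

\section{Heavy-Tailed Service Times}\label{heavy}

From now on $B$ is heavy-tailed, so $R=1$. Fact (F2) concerns the probabilities $h_n$. When $R=1$ it no longer transfers to the tails $T_n$ as in Lemma~\ref{l:prio}, so we estimate $m_n$ directly.

\subsection{Two Estimates for the Renewal Sequence}

In this subsection $\lambda_1\ge0$ is arbitrary.

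\begin{lemma}\label{l:ratio}
We have $r_n:=v_{n+1}/v_n\to1$.
\end{lemma}

\begin{proof}
If $\Theta$ is a type-I busy period, then $T(z)=\lambda_2\int_0^\infty\Prob(\Theta>t)e^{-\lambda_2(1-z)t}dt$. Summing the geometric series gives $V(z)=\int e^{-(1-z)t}\mu(dt)$ for a finite measure $\mu$ on $[0,\infty)$. So $n!\,v_n$ is a moment sequence, and $(n+1)r_n$ is non-decreasing. With \eqref{super} we get, for fixed $k$,
\[
v_k\le\frac{v_{n+1}}{v_{n+1-k}}\le\Big(\frac{(n+1)\,r_n}{n+2-k}\Big)^k .
\]
Hence $\liminf r_n\ge\sup_kv_k^{1/k}\ge1/R=1$. Consequently $\limsup_nv_{n-j}/v_n\le1$ for each $j$. Also, for each $x>1$, $v_{n-j}/v_n\le C_xx^j$ for all $j\le n$.

For the upper bound, fix $K$ and let $e_n=[z^n](1-\sum_{k=1}^Kt_kz^k)^{-1}$. These numbers decay geometrically, so $e_{n+1}=o(v_n)$. Put $d=e*v$, with $d_j=0$ for $j<0$. Splitting a composition at its first part larger than $K$ gives $v_n=e_n+\sum_{k>K}t_kd_{n-k}$. As $t_k$ is decreasing,
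\[
v_{n+1}\le e_{n+1}+t_{K+1}d_{n-K}+v_n .
\]
By the reverse Fatou lemma, $\limsup d_{n-K}/v_n\le\sum_je_j\le V(1)$. Thus $\limsup r_n\le1+t_{K+1}V(1)$. Let $K\to\infty$.
\end{proof}

\begin{lemma}\label{l:parts}
For each $\eta\in(0,1)$ there is a constant $C_\eta$ with the following property. If $L\ge1$, $x\ge1$ and $\varphi\ge0$ satisfy
\[
\sum_{k=1}^Lt_kx^k\le\eta\qquad\text{and}\qquad v_j\ge e^{-\varphi}x^{-j}\quad(0\le j\le n),
\]
then $m_n\le C_\eta\,(n/L+\varphi+\log(n+2))$.
\end{lemma}

\begin{proof}
Fix $s>1$ with $s\eta<1$, and let $N$ be the number of parts of the random composition of $n$. Call a part short if it is at most $L$, and long otherwise. There are $\ell\le n/L$ long parts, and they separate the short parts into $\ell+1$ possibly empty runs. Give each part an extra factor $s$. The total weight of such runs with combined length $i$ is
\[
[z^i]\Big(1-s\sum_{k=1}^Lt_kz^k\Big)^{-\ell-1}\le x^{-i}(1-s\eta)^{-\ell-1}.
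\]
The long parts form a composition of $n-i$. With $\kappa=s/(1-s\eta)$, it follows that
\[
v_n\,\E s^N\le\kappa^{n/L+1}\sum_{i=0}^nx^{-i}v_{n-i}
\le\kappa^{n/L+1}e^\varphi\sum_{i=0}^nv_iv_{n-i}\le\kappa^{n/L+1}e^\varphi(n+1)v_n .
\]
Jensen's inequality $s^{m_n}\le\E s^N$ completes the proof.
\end{proof}

\subsection{Equivalence in the Presence of Priority Customers}

We obtain the data for Lemma~\ref{l:parts} by truncating the tree. The key point is that, when $a>0$, the truncated queue lies in the priority regime with a margin that is uniform in the truncation level.

\begin{lemma}\label{l:trunc}
Let $\lambda_1>0$. There are constants $\eta<1$ and $C$, and numbers $R_D>1$, such that for all large integers $D$, with $L=\lfloor(1-a)D/2\rfloor$,
\[
\sum_{k=1}^Lt_kR_D^k\le\eta\qquad\text{and}\qquad T_j\ge R_D^{-j}e^{-CD\sqrt j}\quad\text{for all }j\ge1 .
\]
\end{lemma}

\begin{proof}
Keep only the first $D$ children of each node. Let $A_D$ be the PGF of $\xi_D=\min(\xi,D)$, and let $H_D$, $h^D$, $y^D$ and $T^D$ refer to the truncated tree.

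\emph{Step 1: the truncated queue.} Since $a>0$, there is a unique $y_D>1$ with $aA_D'(y_D)=1$. Since $A'(x)=\infty$ for all $x>1$, we have $y_D\to1$. Define
\[
\sigma_D=\frac{A_D(y_D)-1}{y_D-1},\qquad
R_D=\frac{y_D-aA_D(y_D)}{1-a}=1+\frac{(y_D-1)(1-a\sigma_D)}{1-a}.
\]
By convexity $a\sigma_D<1$, so $R_D>1$ and $R_D\to1$.

Write $\sigma_D=\E\sum_{i<\xi_D}y_D^i$ and fix $K>0$. On the event $\xi_D(y_D-1)\le K$, the sum is at most $e^K\xi$. By dominated convergence, this event contributes $\rho+o(1)$. On the complement, the sum is at most $\xi_Dy_D^{\xi_D}/K$, whose mean is $y_D/(aK)$. As $K$ is arbitrary, $\limsup\sigma_D\le\rho$.

The number $y_D$ solves the truncated version of \eqref{hy} at $z=R_D$. Hence $y^D(R_D)\le y_D$ and $h^D(R_D)\le A_D(y_D)$. Therefore
\begin{equation}\label{margin}
T^D(R_D)\le\frac{A_D(y_D)-1}{R_D-1}=\frac{(1-a)\sigma_D}{1-a\sigma_D}\le\tau+o(1).
\end{equation}

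\emph{Step 2: the first inequality.} Visit the type-I nodes one by one, starting at the root. At each node, first reveal whether it has more than $D$ children. If it does not, reveal its children and their types. Stop when more than $k$ type-II nodes have been seen, or when a node with more than $D$ children is met.

If $H>k$, one of these two things happens, and every node seen up to then belongs to the truncated tree. In the first case $H_D>k$. In the second case, the types of the $D$ retained children are still unrevealed. Thus
\[
T^D_k\ge T_k\,\Prob\big(\mathrm{Bin}(D,1-a)>k\big).
\]
The last probability tends to $1$ uniformly in $k\le L$. Fix $\tau'\in(\tau,1)$. By \eqref{margin}, $\sum_{k=0}^LT_kR_D^k\le\tau'$ for large $D$. As $h_0=1-T_0$, the first inequality holds with $\eta=(\tau'-T_0)/(1-T_0)$.

\emph{Step 3: the second inequality.} We use an exponential change of measure. Explore the truncated tree node by node from a root of random type. Let $X_i+1$ be the number of children of the $i$-th node, and let $\chi_i$ indicate that it has type II. The pairs $(X_i,\chi_i)$ may be taken i.i.d. The exploration continues as long as $1+X_1+\dots+X_i>0$.

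By the definition of $R_D$, $\E[y_D^{X}R_D^{\chi}]=1$. Let $\tilde\Prob$ be the law in which each step is tilted by this factor. For large $D$,
\[
\tilde\E X=aA_D'(y_D)-1=0,\qquad|X|\le D,\qquad\tilde\E\chi=\frac{(1-a)R_D}{y_D}\ge\frac{1-a}2 .
\]
Let $N$ be the least integer with $N\tilde\E\chi\ge(\sqrt j+2)^2$, so that $N\le Cj$. Put $J=\lceil2D\sqrt N\rceil$. The inequalities of Kolmogorov and Chebyshev show that, with $\tilde\Prob$-probability at least $1/2$,
\[
\max_{i\le N}|X_1+\dots+X_i|<J\qquad\text{and}\qquad j<\chi_1+\dots+\chi_N\le j+C\sqrt j .
\]
Under the original law, this event has probability at least $\frac12y_D^{-J}R_D^{-j-C\sqrt j}$.

Precede these $N$ steps by $J$ steps with $X=1$. For $D\ge3$ this costs a factor $(a\Prob(\xi=2))^J$. The exploration then survives all $J+N$ steps, so $Y>j$. Finally, $\Prob(Y>j)=aT_j$ for $j\ge1$, $J\le CD\sqrt j$, and $y_D,R_D\le2$ for large $D$. This gives the second inequality.
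\end{proof}

\begin{theorem}\label{t:heavy}
If $\lambda_1>0$, then $p_\nu(n)\sim p_\infty(n)$ for every heavy-tailed $B$ and every $\nu$. In particular, \eqref{main} holds.
\end{theorem}

\begin{proof}
Take $D=\lceil n^{1/4}\rceil$. By Lemma~\ref{l:trunc} and \eqref{super}, Lemma~\ref{l:parts} applies with $x=R_D$ and $\varphi=CD\sqrt n$. It gives $m_n=O(n^{3/4})$. By Lemmas~\ref{l:ratio} and~\ref{l:transfer}(a), $\Lambda(n)\to Q(1)/(1-\rho)=1$.
\end{proof}

\subsection{Failure of Equivalence without Priority Customers}\label{without}

Let $\bar\Lambda(n)=\sum_{k>n}p_\nu(k)\big/\sum_{k>n}p_\infty(k)$ be the ratio of the tail probabilities.

\begin{theorem}\label{t:counter}
Let $\lambda_1=0$.

(a) For every heavy-tailed $B$ and every $\nu$, we have $p_\infty(n+1)\sim p_\infty(n)$ and $1-o(1)\le\Lambda(n)\le n^{o(1)}$.

(b) Let $\lambda>0$ and let $\varepsilon_n\to0$ be a positive sequence. There is a heavy-tailed mixture $B$ of exponential distributions, with all moments finite and $\rho<1/2$, such that for every $\nu$
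\[
\limsup_{n\to\infty}\ n^{-\varepsilon_n}\min\big(\Lambda(n),\bar\Lambda(n)\big)=\infty .
\]
\end{theorem}

\begin{proof}
(a) The first claim is Lemma~\ref{l:ratio}. The lower bound then follows from \eqref{Lam} and Fatou's lemma. For the upper bound, fix $\eta$ with $\sum_kt_k<\eta<1$. Given $L$, choose $x>1$ with $\sum_{k=1}^Lt_kx^k\le\eta$. By Lemma~\ref{l:ratio}, $v_jx^j$ is bounded away from $0$. So Lemma~\ref{l:parts} gives $\limsup m_n/n\le C_\eta/L$. Hence $m_n=o(n)$, and Lemma~\ref{l:transfer}(b) applies.

(b) By rescaling time, assume $\lambda=1/4$. Let $B_1$ be exponential with mean $1$. For $j\ge2$, let $B_j$ be distributed as $B_{j-1}$ with probability $1-c_j$, and be exponential with mean $j$ otherwise. The weights $c_j\in(0,4^{-j}]$ are chosen below.

The limit $B$ is a mixture in which the exponential distribution with mean $j$ has positive weight, at most $4^{-j}$ for $j\ge2$. So $B$ is heavy-tailed and has all moments. For $B$ and all $B_j$ we have $\rho<1/2$, and therefore $0\le f\le1$ on $[0,1)$.

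Suppose that $B_j$ has been chosen. Its moment generating function has a pole at $1/j$, so $\gamma$ exists and $M'(\gamma)<\infty$. Take retrial rate $\nu=j$. By the remark after Theorem~\ref{t:light}, $\Lambda(n)=n^{\theta_j+o(1)}$ with $\theta_j>0$. Also $\bar\Lambda(n)\ge\inf_{k>n}\Lambda(k)$. So there is an $n_j>j$ with
\begin{equation}\label{stage}
\min\big(\Lambda(n_j),\bar\Lambda(n_j)\big)>j\,n_j^{\varepsilon_{n_j}}\qquad\text{at retrial rate }j .
\end{equation}
By \eqref{PQ}, the left side is a continuous function of $\rho$, of $\int_0^1f$, and of finitely many probabilities $\Prob(\xi=k)$. These quantities converge whenever the service time distributions converge in total variation and their means converge. For the integral, this follows by bounded convergence.

Hence there is a $c_j^*\in(0,1]$ such that \eqref{stage} also holds for $B$, provided $c_i\le4^{-i}c_j^*$ for all $i>j$. Choosing $c_i=4^{-i}\min_{j<i}c_j^*$ makes \eqref{stage} true for $B$ and all $j$.

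It remains to pass to a fixed $\nu$. Write
\[
Q(z)=(1-\rho)\exp\Big(-\frac\lambda\nu\int_0^1f\Big)\exp\Big(\frac\lambda\nu\int_0^zf\Big).
\]
The middle factor lies in $[e^{-\lambda/\nu},1]$, and the coefficients of the last factor are non-increasing in $\nu$. Thus $p_\nu(n)\ge e^{-\lambda/\nu}p_j(n)$ for all $n$ and all $j\ge\nu$. With \eqref{stage}, this proves (b).
\end{proof}

\subsection{Observations and Discussion}

\begin{itemize}
\item In Theorem~\ref{t:counter}(b), the queue length without retrials is long-tailed, by part (a). Counting the customer in service therefore does not affect the conclusion. So the subexponentiality assumption of \cite{SLL} cannot be weakened to long-tailedness, even for completely monotone service time densities.
\item Take the same $B$ and the same total arrival rate, and let each customer have type I with an arbitrarily small probability $a>0$. By Theorem~\ref{t:heavy}, the retrial factor now tends to $1$. The difference is visible in \eqref{margin}. For $a=0$, every light-tailed approximation $B_j$ lies in the retrial regime. For $a>0$, the truncated queues stay uniformly inside the priority regime.
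\item Combining the theorems, for $\lambda_1>0$ the retrial factor is bounded in exactly three situations: heavy-tailed service times, the priority regime, and the border regime with $\E[Be^{\gamma B}\log^+B]<\infty$.
\item We claim no rate of convergence in \eqref{main}, and we do not treat class-dependent service times.
\end{itemize}

\appendix
\section{Examples for All Exponents outside the Gap}

For exponential service times and small $\lambda_1>0$, the queue is in the retrial regime and $p_\nu(n)\sim Cn^\theta R^{-n}$ \cite[Corollary 3]{WCP}. Varying $\nu$ gives every $\beta>0$.

For the other exponents, let $B$ have density proportional to $e^{-t}\omega(t)$ on $[e,\infty)$, where
\[
\omega(t)=\omega_\alpha(t)=t^{-1-\alpha}\quad(\alpha>1)\qquad\text{or}\qquad\omega(t)=\omega_1(t)=t^{-2}(\log t)^{-2}.
\]
Then $M'(1)<\infty$ and $M(s)=\infty$ for $s>1$. With the notation \eqref{star}, take $0<\lambda_1\le\lambda_1^*$ and $\lambda_1<\lambda\le\lambda^*$.

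The function $x-aA(x)$ increases up to $x=1+1/\lambda$, and $A$ is infinite beyond that point. Hence $y(R_h)=1+1/\lambda$ and $aA'(y(R_h))=\lambda_1M'(1)$. So the walk $S_n$ has zero drift if $\lambda_1=\lambda_1^*$, and negative drift otherwise. Moreover,
\[
G_k=\frac a\Delta\,\E\Big[e^{B}\,e^{-\lambda\Delta B}\frac{(\lambda\Delta B)^{k+1}}{(k+1)!}\Big]\sim C\omega(k),
\]
because $\omega$ is bounded and regularly varying and the gamma distribution concentrates around its mean. By (F1), $\Prob(\zeta=k)\sim C\omega(k)$.

\emph{Priority regime.} If $\lambda<\lambda^*$, the root $\gamma$ does not exist. Lemma~\ref{l:prio} and Theorem~\ref{t:light} give $p_\nu(n)R^n\sim C\,\Prob(S_n=-1)/n$. We use three local limit theorems that are standard in the study of random trees.
\begin{enumerate}
\item Let $\lambda_1<\lambda_1^*$ and $\alpha>1$. If $\E\zeta<1$ and $\Prob(\zeta=k)\sim Ck^{-1-\alpha}$, then $\Prob(S_n=-1)\sim Cn^{-\alpha}$ \cite[Theorem 19.34]{Jan}. This gives every $\beta<-2$.
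\item Let $\lambda_1=\lambda_1^*$, $\alpha>1$ and $\alpha\ne2$. Gnedenko's local limit theorem \cite[Theorem 4.2.1]{IL} gives $\Prob(S_n=-1)\sim Cn^{-1/\min(\alpha,2)}$. This gives every $\beta\in(-2,-3/2]$.
\item Let $\lambda_1=\lambda_1^*$ and $\omega=\omega_1$. Choose $a_n$ with $n\Prob(S_1>a_n)\to1$, and put $b_n=n\E[S_1;|S_1|\le a_n]$. If $\Prob(S_1=k)$ is regularly varying with index $-2$, then $\Prob(S_n=\lfloor b_n\rfloor+x)\sim n\Prob(S_1=x)$ as $x/a_n\to\infty$ \cite{Ber}; see \cite{KR} for its use for trees. Here $a_n\sim Cn/\log^2n$ and $b_n\sim-Cn/\log n$. So $\Prob(S_n=-1)\sim C/n$, and $\beta=-2$.
\end{enumerate}

\emph{Border regime.} Let $\lambda_1=\lambda_1^*$ and $\lambda=\lambda^*$. As $z\uparrow1$ we have $1-z\sim\Phi(Z(z))-Z(z)$.

For $\alpha>1$ and $\alpha\ne2$, put $\bar\alpha=\min(\alpha,2)$. Then $\Phi(1-s)-(1-s)\sim Cs^{\bar\alpha}$, so $W(z)\sim C(1-z)^{-1/\bar\alpha}$. By (F3), $w_n\sim Cn^{1/\bar\alpha-1}$. The retrial factor has a finite limit by Theorem~\ref{t:border}(a). With Lemma~\ref{l:border}, this gives every $\beta\in[-1/2,0)$.

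For $\omega=\omega_1$, we have $\Phi(1-s)-(1-s)\sim Cs/\log(1/s)$. Hence $W(1-1/n)\sim Cn/\log n$ and $w_n\sim C/\log n$. In \eqref{subst}, splitting the expectation that defines $\delta$ at $B=1/s$ gives
\[
\delta(s)=\frac{C}{\log(1/s)}+O\Big(\frac1{\log^2(1/s)}\Big),\qquad F(s)=F(0+)+O(\delta(s)+s).
\]
At $z=R(1-1/n)$ we have $R-y(z)\sim C(\log n)/n$. So \eqref{subst} equals $(\nu_0/\lambda)\log\log n+\text{const}+o(1)$, for some $\nu_0>0$ that does not depend on $\nu$. By Theorem~\ref{t:light},
\[
p_\nu(n)\sim C(\log n)^{\nu_0/\nu-1}R^{-n}.
\]
The choice $\nu=\nu_0$ gives $\beta=0$ and completes the proof of Theorem~\ref{t:gap}.

\end{document}
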